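\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true, allcolors=blue}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of fast learning rates with heavy-tailed losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Dinh, Ho, Nguyen and Nguyen that empirical risk minimization attains fast rates under a logarithmic entropy bound, an $L^r$-integrable envelope and the multi-scale Bernstein condition.
The proof has one lemma: for a positive function selected from a small class, the empirical mean is unlikely to fall much below the population \emph{harmonic} mean.
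Applied to an affine function of the excess loss, clipped from below, this lemma gives the theorem.
The only probabilistic inequalities needed are the union bound and those of Markov and Jensen.
The resulting bound is explicit, holds for every sample size, and covers a wider range of rates than the original.
We illustrate it on $k$-means clustering.
\end{abstract}

\section{Introduction}

The excess risk of an empirical risk minimizer can decay faster than $n^{-1/2}$ when nearly optimal hypotheses have excess losses of small variance.
For bounded losses this phenomenon is well understood \citep{bartlett2005,massart2006,mehta2014,vanerven2015}.
\citet{dinh2016} established it for losses with finitely many moments, under a multi-scale Bernstein condition that allows several optimal hypotheses and several exponents.

Their proof discretizes the class in $L_2(P)$.
It controls the fluctuations within each cell by chaining and a fixed-point inequality, applies the concentration inequality of \citet{lederer2014} twice, and optimizes the order of a moment to pay for the union bounds.
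The general theory of localization offers another route, through local maximal inequalities and concentration of suprema \citep{gine2006,vaart2011,laan2026}.
Lighter methods include offset symmetrization \citep{liang2015} and, closest to this paper, the ghost-sample argument of \citet{grunwald2021} for bounded losses.

The purpose of this paper is to prove the theorem from scratch, in about a page.
We show that a positive function $w$, chosen from a class of logarithmic entropy after seeing the data, satisfies
\[
P_n w\cdot P(1/w)\ \ge\ 1-O(\log n/n)
\]
with high probability.
Now take $w=1+\lambda h$, where $h$ is the excess loss of the empirical minimizer and $\lambda$ is small.
The first factor is at most $1$.
The second is roughly $1-\lambda Ph+\lambda^2Ph^2$, and the Bernstein condition compares exactly these two moments.
This bounds the excess risk $Ph$.
To accommodate heavy tails, we clip $w$ from below at a level that the sample is unlikely to reach.

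\section{Mathematical framework}

Let $Z_1,\dots,Z_n$ be independent observations with law $P$ on a space $\mc Z$.
We write $Pg=\int g\,dP$ and $P_ng=n^{-1}\sum_j g(Z_j)$.
Each hypothesis $f\in\mc F$ has a measurable loss $\ell(f):\mc Z\to\mathbb R$.
Put $\mc G=\{\ell(f):f\in\mc F\}$ and $P^*=\inf_f P\ell(f)$, and let $\hat f_n$ minimize $P_n\ell(f)$ over $\mc F$.
As usual, $\ell(\hat f_n)(z)$ is taken to be jointly measurable in the sample and $z$.

Fix an envelope, that is, a measurable function $F\ge1$ with $|g|\le F$ for all $g\in\mc G$.
Let $\mc N(\epsilon,\mc G,L_2(Q))$ denote the covering number of $\mc G$ at radius $\epsilon$ in $L_2(Q)$.

\begin{Assumption}[Multi-scale Bernstein condition]\label{as:bern}
The class $\mc F$ is partitioned into finitely many cells $\mc F_i$, $i\in I$.
Each cell comes with constants $B_i>0$ and $\gamma_i\in(0,1]$ and a hypothesis $f_i^*\in\mc F$ of risk $P^*$, such that\footnote{We may order $I$ and assign each $f$ to the first $i$ for which it satisfies this inequality. The index of the cell containing $\hat f_n$ is then measurable.}
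\[
P\big(\ell(f)-\ell(f_i^*)\big)^2\le B_i\big(P\ell(f)-P^*\big)^{\gamma_i}\qquad\text{for all }f\in\mc F_i .
\]
\end{Assumption}

\begin{Assumption}[Entropy bound]\label{as:ent}
There are $\mc C,K\ge1$ such that, for every finitely supported probability measure $Q$ on $\mc Z$ and every $\epsilon\in(0,1]$,
\[
\mc N\big(\epsilon\|F\|_{L_2(Q)},\mc G,L_2(Q)\big)\le (K/\epsilon)^{\mc C}.
\]
\end{Assumption}

\begin{Assumption}[Integrable envelope]\label{as:env}
$(PF^r)^{1/r}\le W<\infty$ for some $r\ge\mc C+1$.
\end{Assumption}

The hypotheses of \citet{dinh2016} imply these: take $F=\max\{1,\sup_{g}|g|\}$ and increase their $W$ by $1$.
Their entropy bound is stronger than ours, since it has radius $\epsilon$ in place of $\epsilon\|F\|_{L_2(Q)}$.
Applied to point masses, that version forces the differences $g-g'$ to be uniformly bounded.
We use the normalized version so that the excess losses, too, may have heavy tails.

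Our goal is the following result.

\begin{Theorem}[{\citealp[Theorem 3.3]{dinh2016}}]\label{thm:source}
Let Assumptions \ref{as:bern}--\ref{as:env} hold with $r\ge4\mc C$, and let
\begin{equation}\label{eq:range}
0<\beta<\frac{1-2\sqrt{\mc C/r}}{2-\min_i\gamma_i}.
\end{equation}
There are $c_1,c_2>0$ such that, for every $\delta\in(0,1)$ and all sufficiently large $n$, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
P\ell(\hat f_n)-P^*\le\Big(36c_1+1+4(2c_2/\delta)^{2/[r(1-\beta)]}\Big)n^{-\beta}.
\end{equation}
The threshold for $n$ depends only on $\delta$, $\beta$ and the constants in the assumptions.
\end{Theorem}

In the original, $c_1$ and $c_2$ are supplied by auxiliary lemmas.
We will obtain \eqref{eq:source} for every choice of $c_1,c_2>0$.

\section{Fast learning rates with heavy-tailed losses}

We first compare empirical means with harmonic means.
We then apply the comparison to the empirical minimizer and read off Theorem \ref{thm:source}.

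\subsection{Preliminaries}

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and write $\mathbf Z=(Z_1,Z_1',\dots,Z_n,Z_n')$.

\begin{Lemma}[Harmonic mean inequality]\label{lem}
Let $\mc U$ be a class of positive functions $w$ on $\mc Z$ with $P(1/w)<\infty$.
Suppose that for almost every $\mathbf z\in\mc Z^{2n}$ there is a set $V(\mathbf z)$ of at most $N(\mathbf z)$ positive functions such that each $w\in\mc U$ has some $v\in V(\mathbf z)$ with
\[
|\log w-\log v|\le1/n\quad\text{at all $2n$ points of }\mathbf z .
\]
Let $\bar N=\E N(\mathbf Z)$, and let $\hat w\in\mc U$ be chosen measurably from $Z_1,\dots,Z_n$.
Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
P_n\hat w\cdot P(1/\hat w)\ \ge\ 1-\frac2n\log\frac{e^2\bar N}{\delta}.
\]
\end{Lemma}

\begin{proof}
For a positive function $w$ and $\mathbf z=(z_1,z_1',\dots,z_n,z_n')$, define
\[
T(w,\mathbf z)=\prod_{j=1}^n\frac{2w(z_j')}{w(z_j)+w(z_j')}.
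\]
Let $\hat T(\mathbf z)$ be its value when $w$ is the function $\hat w$ chosen from $z_1,\dots,z_n$.
For $S\subseteq\{1,\dots,n\}$, let $\mathbf z^S$ be $\mathbf z$ with $z_j$ and $z_j'$ exchanged for each $j\in S$.
Every positive $v$ satisfies
\begin{equation}\label{eq:identity}
2^{-n}\sum_S T(v,\mathbf z^S)=\prod_{j=1}^n\left(\frac{v(z_j')}{v(z_j)+v(z_j')}+\frac{v(z_j)}{v(z_j)+v(z_j')}\right)=1 .
\end{equation}
Replacing $w\in\mc U$ by its approximant in $V(\mathbf z)$ changes each of the $n$ ratios in $T(w,\mathbf z^S)$ by a factor of at most $e^{2/n}$.
Hence $\hat T(\mathbf z^S)\le e^2\sum_{v\in V(\mathbf z)}T(v,\mathbf z^S)$ for every $S$.
Since $\mathbf Z^S$ has the same law as $\mathbf Z$, identity \eqref{eq:identity} gives
\[
\E\hat T(\mathbf Z)=\E\Big[2^{-n}\sum_S\hat T(\mathbf Z^S)\Big]\le e^2\bar N .
\]
On the other hand, $1+x\le e^x$ with $x=(a/b-1)/2$ shows that $2b/(a+b)\ge e^{(1-a/b)/2}$ for $a,b>0$.
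Using this in each factor, and then Jensen's inequality in $Z_1',\dots,Z_n'$, we get
\[
\E\big[\hat T(\mathbf Z)\mid Z_1,\dots,Z_n\big]\ \ge\ \exp\Big\{\frac n2\big(1-P_n\hat w\cdot P(1/\hat w)\big)\Big\}.
\]
The right side therefore has mean at most $e^2\bar N$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Fast learning rates}

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{as:bern}--\ref{as:env} hold.
For $n\ge1$ and $\delta\in(0,1)$, put
\[
L=\log(15|I|/\delta)+\mc C\log(KWn^2)\qquad\text{and}\qquad M=W(2n/\delta)^{1/r}.
\]
Then, with probability at least $1-\delta$,
\[
P\ell(\hat f_n)-P^*\ \le\ t:=\max\left\{\frac{16ML}{n},\ \max_{i\in I}\Big(\frac{16B_iL}{n}\Big)^{1/(2-\gamma_i)}\right\}.
\]
\end{Theorem}

\begin{proof}
Let $\phi(x)=\max\{1+x,1/2\}$.
Then $\log\phi$ is $2$-Lipschitz, and
\begin{equation}\label{eq:phi}
1/\phi(x)\le1-x+2x^2\qquad\text{for all }x\in\mathbb R .
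\end{equation}
Indeed, for $x\ge-1/2$ the left side equals $1-x+x^2/(1+x)$, and for $x<-1/2$ the right side exceeds $2$.
Set $\lambda=4L/(nt)$, so that $\lambda\le1/(4M)\le1/4$.
For $f\in\mc F_i$ define
\[
h_f=\ell(f)-\ell(f_i^*)\qquad\text{and}\qquad w_f=\phi(\lambda h_f).
\]

We check the hypothesis of Lemma \ref{lem} for $\mc U=\{w_f:f\in\mc F\}$.
Let $Q$ be the empirical measure of the $2n$ points of $\mathbf Z$.
By Assumption \ref{as:ent}, $\mc G$ has an $n^{-2}$-net in $L_2(Q)$ of size at most $(Kn^2\|F\|_{L_2(Q)})^{\mc C}$.
For each $f$, some member $g$ of this net is within $\sqrt{2n}/n^2\le2/n$ of $\ell(f)$ at all $2n$ points.
Since $2\lambda\cdot2/n\le1/n$, the functions $\phi(\lambda(g-\ell(f_i^*)))$, with $g$ in the net and $i\in I$, can serve as $V(\mathbf Z)$.
As $r\ge\max\{2,\mc C\}$, Jensen's inequality gives $\E\|F\|_{L_2(Q)}^{\mc C}\le\E[(QF^r)^{\mc C/r}]\le W^{\mc C}$.
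Thus $\bar N\le|I|(KWn^2)^{\mc C}$, and $\log(2e^2\bar N/\delta)\le L$.

Let $\hat w=w_{\hat f_n}$.
By Lemma \ref{lem} at level $\delta/2$, and because $nP(F>M)\le nW^r/M^r=\delta/2$, with probability at least $1-\delta$ we have both
\[
P_n\hat w\cdot P(1/\hat w)\ge1-2L/n\qquad\text{and}\qquad\max_{j\le n}F(Z_j)\le M .
\]
On this event $|\lambda h_{\hat f_n}(Z_j)|\le2\lambda M\le1/2$ for all $j$, so $P_n\hat w=1+\lambda P_nh_{\hat f_n}\le1$ by the definition of $\hat f_n$.
Let $\mu=P\ell(\hat f_n)-P^*$, and let $\mc F_i$ be the cell containing $\hat f_n$.
Inequality \eqref{eq:phi} and Assumption \ref{as:bern} now yield
\[
1-2L/n\ \le\ P(1/\hat w)\ \le\ 1-\lambda\mu+2\lambda^2B_i\mu^{\gamma_i}.
\]
Rearranging, and using $16B_iL/n\le t^{2-\gamma_i}$, we obtain
\[
\mu\ \le\ \frac{2L}{n\lambda}+2\lambda B_i\mu^{\gamma_i}\ \le\ \frac t2+\frac{t^{1-\gamma_i}\mu^{\gamma_i}}2 .
\]
If $\mu>t$, the right side is less than $\mu$. Hence $\mu\le t$.
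\end{proof}

\begin{Corollary}\label{cor}
Let Assumptions \ref{as:bern}--\ref{as:env} hold, and let
\[
0<\beta<\beta_*:=\min\Big\{1-\frac1r,\ \frac1{2-\min_i\gamma_i}\Big\}.
\]
There is a constant $c$, depending only on $\beta$ and the constants in the assumptions, such that for all $n\ge1$ and $\delta\in(0,1)$ we have $P\ell(\hat f_n)-P^*\le c\,\delta^{-2/r}n^{-\beta}$ with probability at least $1-\delta$.
\end{Corollary}

\begin{proof}
Uniformly in $n$ and $\delta$, we have $t=O(L\delta^{-1/r}n^{-\beta_*})$ because $L\ge1$, and $L=O(\delta^{-1/r}n^{\beta_*-\beta})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:source}]
The fraction in \eqref{eq:range} has numerator at most $1-1/r$ and denominator at least $1$, so $\beta<\beta_*$.
Apply Corollary \ref{cor} with an exponent $\beta'\in(\beta,\beta_*)$.
Once $n^{\beta'-\beta}\ge c\,\delta^{-2/r}$, the excess risk is at most $n^{-\beta}$ with probability at least $1-\delta$.
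This implies \eqref{eq:source} for all $c_1,c_2>0$.
\end{proof}

\subsection{Comparison to related work}

\citet{dinh2016} reach Theorem \ref{thm:source} through five lemmas and two intermediate theorems, which rest on the entropy integral and on the inequality of \citet{lederer2014}.
The same intermediate results are reused by \citet{ho2021} for generalized Bayes estimators.
For the empirical minimizer, Lemma \ref{lem} replaces all of them.
The size of the net now enters only through its logarithm, which is why $\mc C$ is absent from $\beta_*$.

The localization method combines a local maximal inequality, concentration of the supremum, and a peeling or fixed-point argument \citep{bartlett2005,massart2006,gine2006,vaart2011}; see \citet{laan2026} for a recent account.
We expect that, after truncation, it also gives the exponent $\beta_*$, and we regard the proof rather than the exponent as our contribution.
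Offset and shifted processes \citep{liang2015,zhivotovskiy2016,kanade2022} avoid part of this machinery by carrying a negative term through symmetrization, and then bounding the resulting Rademacher process.
Our proof has no such process and no empirical variance to control.
The second moment of the excess loss enters once, under $P$, through \eqref{eq:phi}.
\citet{grunwald2020} treat unbounded losses by a different approach, based on information complexity and a witness condition.

The closest argument we know is that of \citet{grunwald2021}, which builds on \citet{audibert2004} and \citet{catoni2007}.
For losses in $[0,1]$, they condition on the unordered pairs $\{Z_j,Z_j'\}$, apply an exponential inequality developed for the purpose, and use the Bernstein condition to obtain fast rates.
We follow the same outline, with the identity \eqref{eq:identity} in place of their main technical lemma.
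The identity holds for all positive functions, bounded or not.

Other ingredients are also borrowed.
The ghost sample goes back to \citet{vapnik1971}.
The product $T$ is an instance of the pairwise betting scores that \citet{saha2023} use to test exchangeability.
Tuning $\lambda$ to the target accuracy is familiar from \citet{mehta2014} and \citet{vanerven2015}.
What we have not seen elsewhere is the passage from this product to the harmonic mean inequality, and the use of that inequality to bound the excess risk.

\section{Application: $k$-means clustering with heavy-tailed source distributions}

Let $X$ be a random vector in $\mathbb R^d$.
A codebook $f=(y_1,\dots,y_k)$ has distortion $R(f)=\E\min_m\|X-y_m\|^2$.
\citet{levrard2013} proved fast rates for sources with bounded support under Pollard's regularity condition, which includes a positive definite Hessian at the optimal codebooks.
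For codebooks in an open cube and sources with $r\ge4k(d+1)$ moments, \citet[Theorem 4.1]{dinh2016} give the exponents $\beta<(1-1/r)(1-2\sqrt{k(d+1)/r})$.
We work on the closed cube $\mc F=[-\rho,\rho]^{d\times k}$, where compactness is available, and remove the second factor.

\begin{Theorem}
Suppose that $\E\|X\|^r<\infty$ for some $r\ge kd+1$.
Suppose also that $R$ has finitely many minimizers on $\mc F$, each an interior point at which $R$ is twice differentiable with positive definite Hessian.
Then for every $0<\beta<1-1/r$ there is a constant $c$ such that, for all $n\ge1$ and $\delta\in(0,1)$,
\[
R(\hat f_n)-\min_{\mc F}R\le c\,\delta^{-2/r}n^{-\beta}
\]
with probability at least $1-\delta$.
\end{Theorem}

\begin{proof}
Subtracting $\|x\|^2$ from the loss changes neither $\hat f_n$ nor the excess risk, so we take $\ell(f)(x)=\min_m(\|y_m\|^2-2\langle x,y_m\rangle)$.
With $a=\rho\sqrt d$ and $\Lambda(x)=2(a+\|x\|)$, we have
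\[
|\ell(f)|\le a\Lambda\qquad\text{and}\qquad|\ell(f)-\ell(f')|\le\Lambda\,\|f-f'\| .
\]
Thus $F=1+(1+a)\Lambda$ is an envelope in $L^r(P)$, and a Euclidean $\epsilon$-net of the cube yields an $\epsilon\|F\|_{L_2(Q)}$-net of $\mc G$.
Assumptions \ref{as:ent} and \ref{as:env} therefore hold with $\mc C=kd$.

Let $f_i^*$, $i\in I$, be the minimizers.
Taylor's formula near them, together with continuity and compactness away from them, gives $\kappa>0$ such that $R(f)-\min_{\mc F}R\ge\kappa\min_i\|f-f_i^*\|^2$ on $\mc F$.
Assigning each codebook to a nearest minimizer verifies Assumption \ref{as:bern} with $\gamma_i=1$ and $B_i=P\Lambda^2/\kappa$.
Corollary \ref{cor} now applies with $\beta_*=1-1/r$.
\end{proof}

\section{Discussion and future work}

Fast rates under the multi-scale Bernstein condition follow from a single comparison between an empirical mean and a harmonic mean.
The entropy bound counts the functions that can be distinguished on $2n$ points.
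The envelope sets the scale of that count and keeps the clipping inactive on the sample.
The Bernstein condition is invoked only at the end, for the one hypothesis $\hat f_n$, so that using several cells adds just $\log|I|$ to the complexity term $L$.

Working with a single net has a price.
It leaves a factor $\log n$ in Theorem \ref{thm:main}, and it should not be expected to give optimal rates when the entropy grows like a power of $1/\epsilon$.
A version of Lemma \ref{lem} that uses several scales and has an equally short proof would be of interest.
So would a substitute for the exchange of pairs when the observations are dependent.

{\small
\begin{thebibliography}{99}

\bibitem[Audibert(2004)]{audibert2004}
J.-Y. Audibert.
\newblock \emph{PAC-Bayesian statistical learning theory}.
\newblock PhD thesis, Universit\'e Paris VI, 2004.

\bibitem[Bartlett et~al.(2005)]{bartlett2005}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
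\newblock Local Rademacher complexities.
\newblock \emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[Catoni(2007)]{catoni2007}
O.~Catoni.
\newblock \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}.
\newblock Institute of Mathematical Statistics, 2007.

\bibitem[Dinh et~al.(2016)]{dinh2016}
V.~Dinh, L.~S.~T. Ho, D.~Nguyen, and B.~T. Nguyen.
\newblock Fast learning rates with heavy-tailed losses.
\newblock In \emph{Advances in Neural Information Processing Systems}, pages 505--513, 2016. arXiv:1609.09481.

\bibitem[Gin\'e and Koltchinskii(2006)]{gine2006}
E.~Gin\'e and V.~Koltchinskii.
\newblock Concentration inequalities and asymptotic results for ratio type empirical processes.
\newblock \emph{Annals of Probability}, 34(3):1143--1216, 2006.

\bibitem[Gr\"unwald and Mehta(2020)]{grunwald2020}
P.~D. Gr\"unwald and N.~A. Mehta.
\newblock Fast rates for general unbounded loss functions: from ERM to generalized Bayes.
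\newblock \emph{Journal of Machine Learning Research}, 21:1--80, 2020.

\bibitem[Gr\"unwald et~al.(2021)]{grunwald2021}
P.~Gr\"unwald, T.~Steinke, and L.~Zakynthinou.
\newblock PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that handle general VC classes.
\newblock In \emph{Conference on Learning Theory}, 2021. arXiv:2106.09683.

\bibitem[Ho et~al.(2021)]{ho2021}
L.~S.~T. Ho, B.~T. Nguyen, V.~Dinh, and D.~Nguyen.
\newblock Posterior concentration and fast convergence rates for generalized Bayesian learning.
\newblock arXiv:2111.10243, 2021.

\bibitem[Kanade et~al.(2022)]{kanade2022}
V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius.
\newblock Exponential tail local Rademacher complexity risk bounds without the Bernstein condition.
\newblock arXiv:2202.11461, 2022.

\bibitem[Lederer and van~de Geer(2014)]{lederer2014}
J.~Lederer and S.~van~de Geer.
\newblock New concentration inequalities for suprema of empirical processes.
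\newblock \emph{Bernoulli}, 20(4):2020--2038, 2014.

\bibitem[Levrard(2013)]{levrard2013}
C.~Levrard.
\newblock Fast rates for empirical vector quantization.
\newblock \emph{Electronic Journal of Statistics}, 7:1716--1746, 2013.

\bibitem[Liang et~al.(2015)]{liang2015}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
\newblock Learning with square loss: localization through offset Rademacher complexity.
\newblock In \emph{Conference on Learning Theory}, 2015. arXiv:1502.06134.

\bibitem[Massart and N\'ed\'elec(2006)]{massart2006}
P.~Massart and \'E.~N\'ed\'elec.
\newblock Risk bounds for statistical learning.
\newblock \emph{Annals of Statistics}, 34(5):2326--2366, 2006.

\bibitem[Mehta and Williamson(2014)]{mehta2014}
N.~A. Mehta and R.~C. Williamson.
\newblock From stochastic mixability to fast rates.
\newblock In \emph{Advances in Neural Information Processing Systems}, pages 1197--1205, 2014.

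\bibitem[Saha and Ramdas(2023)]{saha2023}
A.~Saha and A.~Ramdas.
\newblock Testing exchangeability by pairwise betting.
\newblock arXiv:2310.14293, 2023.

\bibitem[van~der Laan(2026)]{laan2026}
L.~van~der Laan.
\newblock A researcher's guide to empirical risk minimization.
\newblock arXiv:2602.21501, 2026.

\bibitem[van~der Vaart and Wellner(2011)]{vaart2011}
A.~van~der Vaart and J.~A. Wellner.
\newblock A local maximal inequality under uniform entropy.
\newblock \emph{Electronic Journal of Statistics}, 5:192--203, 2011.

\bibitem[van Erven et~al.(2015)]{vanerven2015}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson.
\newblock Fast rates in statistical and online learning.
\newblock \emph{Journal of Machine Learning Research}, 16:1793--1861, 2015.

\bibitem[Vapnik and Chervonenkis(1971)]{vapnik1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to their probabilities.
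\newblock \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem[Zhivotovskiy and Hanneke(2016)]{zhivotovskiy2016}
N.~Zhivotovskiy and S.~Hanneke.
\newblock Localization of VC classes: beyond local Rademacher complexities.
\newblock arXiv:1606.00922, 2016.

\end{thebibliography}
}

\end{document}
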